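# A Universal Search Torque for Rigid Bodies and Global VTOL-UAV Tracking with a Narrow-View Camera of Unlimited Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera measures pose only while it faces its landmarks and turns slowly enough to image them. Without inertial sensors, a tumbling vehicle may therefore receive no measurement at all. This paper proves that such a vehicle can still be controlled globally. For every known inertia matrix and every positive torque limit, we construct one open-loop torque under which *every* motion of the rigid body repeatedly passes arbitrarily close to rest at *every* attitude. For bodies with three distinct moments of inertia, the key step is an open-loop maneuver that compresses any compact set of angular velocities into a thin tube around the major axis. The search torque yields a camera-only controller with bounded inputs for the standard drag-free, obstacle-free model of a Vertical Take-Off and Landing Unmanned Aerial Vehicle (VTOL-UAV). With exact measurements, it reaches any bounded, sufficiently smooth, strictly feasible reference that keeps the landmarks in view, in finite time and from every initial state. It also tolerates small noise and disturbances on each compact set of initial states. The field of view and the admissible angular rate may be arbitrarily small, but the range must be unlimited. With finite range and bounded thrust, we prove that no controller succeeds even almost globally.

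## I. Introduction

Vision-based navigation is attractive for aerial vehicles and spacecraft that must survive the loss of satellite positioning or of a gyroscope. Angular velocity can be estimated from attitude measurements [2], [3], or from one measured direction under persistent excitation [4]. Quadrotor state estimation without inertial sensors has also been studied [5]. Hashim [1] combined estimation and control in a VTOL-UAV scheme that uses known landmarks and measures neither angular nor linear velocity. Its stated aim is almost global convergence, and it assumes that the pose can be reconstructed at all times.

That assumption fails at the very states for which a global guarantee is wanted. An inverted vehicle looks away from its landmarks, and a spinning one blurs them. Global tracking has been obtained without linear velocity measurements [6], and under both thrust and torque limits [7], but with the pose always available. Recovery from visual outages [8], [9] relies on inertial sensors. Without them, the controller must reacquire the landmarks in open loop.

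This is a problem about all initial states at once. Euler's equations preserve volume, so no open-loop torque can bring a large ball of angular velocities close to rest simultaneously. A bounded torque cannot overpower an unknown spin. Trying candidate states in turn is not sufficient either, since each attempt scatters the remaining candidates.

The closest mathematical work is on ensemble control. It covers Bloch equations with dispersed parameters [10], finitely many rigid bodies driven by one bounded torque [11], and continua of initial states of driftless systems [12]. Here the ensemble is the whole state space, the drift is nonlinear, and the input is bounded. Motion under constant body-fixed torques is studied in [13], and flat-spin recovery by feedback in [14].

**Contributions.** The results are as follows.

1. For a body with three distinct moments of inertia, an arbitrarily small open-loop torque aligns any compact set of angular velocities with a prescribed direction of the major axis (Theorem 1).
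2. For every rigid body, one arbitrarily small open-loop torque makes every motion scan all attitudes at arbitrarily low angular rate (Theorem 2).
3. A camera of unlimited range, with any field of view and any blur limit, suffices for global finite-time tracking of the references in Assumption 2, with bounded inputs and a known model (Theorem 3). For attitude regulation, a sensor that works only near the target suffices (Corollary 1).
4. With finite range and bounded thrust, almost global recovery is impossible, even with a gyroscope, an accelerometer and unlimited torque (Theorem 4).

To our knowledge, these statements are new. Several tools are classical. We use averaging [17], resonant excitation as in magnetic resonance [10], the inertial angular momentum as in [2], and differential flatness [18]. Concatenating finite experiments into a universal input follows the idea of [15], and alternating observation with steering follows [16]. No stability result of [1] is used.

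**Structure.** Section II fixes notation and Section III states the problem. Section IV constructs the search torque. Section V builds the observer-based controller, and Section VI summarizes its implementation. Section VII treats finite range, and Section VIII concludes.

## II. Preliminaries

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[a]_\times b=a\times b$. We identify the plane spanned by $e_1,e_2$ with $\mathbb C$, so that $\exp(t[e_3]_\times)$ acts on it as multiplication by $e^{it}$. Vectors and states carry the Euclidean norm $|\cdot|$. Rotations are compared in the operator norm $\|\cdot\|$, which is invariant under left and right multiplication by $\mathbb{SO}(3)$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 1.** A time interval $I$ is an *$\varepsilon$-scan* of an attitude trajectory $R(\cdot)$ if every rotation is within distance $\varepsilon$ of $R(t)$ for some $t\in I$.

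## III. Problem Formulation and Measurements

We use the model of [1]:

$$\dot R=-[\Omega]_\times R,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\tau, \tag{1}$$

$$\dot P=V,\qquad \dot V=ge_3-fR^\top e_3. \tag{2}$$

The state is $X=(R,\Omega,P,V)$. The inertia matrix $J$ is known, symmetric and positive definite, and $f$ is the thrust per unit mass. A measurable input is *admissible* if

$$|\tau|\le\bar\tau,\qquad f_-\le f\le f_+,$$

where $\bar\tau>0$ and $0\le f_-<g<f_+$ are given. Since $|J\Omega|$ grows at a rate of at most $|\tau|$, solutions exist for all time.

Let $p_1,\dots,p_n$ be known landmarks, with body-frame coordinates $y_j=R(p_j-P)$. Let $\mathcal C$ be an open circular cone with unit axis $o$, and let $\bar\omega>0$ be the blur limit. The visible set is the open set

$$\mathcal V=\{X:\ |\Omega|<\bar\omega,\ y_j\in\mathcal C\text{ for all }j\}.$$

**Assumption 1 (Camera).** The landmarks are not collinear. At each instant the camera returns either all the $y_j$ or nothing. It returns them whenever $X\in\mathcal V$. There is no other sensor.

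**Assumption 2 (Reference).** The reference $X_d$ is a bounded solution of (1)–(2) with inputs $(f_d,\tau_d)$. The torque $\tau_d$ is continuous, and $f_d$ is of class $C^2$ with bounded derivatives. For some $\sigma>0$ and all $t\ge0$,

$$|\tau_d|\le\bar\tau-\sigma,\qquad f_-+\sigma\le f_d\le f_+-\sigma,$$

and every state within distance $\sigma$ of $X_d(t)$ belongs to $\mathcal V$.

Any hover with the landmarks in view is such a reference. We say that the *perturbation level is $\bar n$* if measurable errors of norm at most $\bar n$ are added to the measurements and to the equations for $\Omega$ and $V$.

The objective is one causal controller, with admissible inputs, that brings every initial state to the reference.

## IV. Search Torque Design

This section concerns (1) alone. We first compress the unknown angular velocities into a long thin tube. We then move the tube slowly through a resonance, at which each of its points scans $\mathbb{SO}(3)$.

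### A. Scaling and Normal Form

For $\lambda>0$, solutions of (1) are mapped to solutions by

$$(R(t),\Omega(t),\tau(t))\mapsto(R(\lambda t),\lambda\Omega(\lambda t),\lambda^2\tau(\lambda t)). \tag{3}$$

Use a right-handed principal frame, so that $J=\operatorname{diag}(J_1,J_2,J_3)$. Unless $J$ is a multiple of the identity, one of two cases holds.

- *Triaxial case.* Order the axes so that $J_3>J_1>J_2$. Put $a_1=(J_3-J_2)/J_1$, $a_2=(J_3-J_1)/J_2$ and $a_3=(J_1-J_2)/J_3$. Define
$$z=\sqrt{a_2a_3}\,\Omega_1+i\sqrt{a_1a_3}\,\Omega_2,\qquad \kappa=\sqrt{a_1a_2},\qquad c=1.$$
- *Axisymmetric case.* Order the axes so that $J_1=J_2\ne J_3$. Define
$$z=\Omega_1+i\Omega_2,\qquad \kappa=J_3/J_1-1,\qquad c=0.$$

With $x=\kappa\Omega_3$, Euler's equations become

$$\dot z=ixz+u,\qquad \dot x=\tfrac c2\operatorname{Im}z^2+v. \tag{4}$$

Here $(u,v)\in\mathbb C\times\mathbb R$ is an invertible linear function of $\tau$. In both cases $\kappa>-1$, $\kappa\neq0$, and

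$$\Omega_1+i\Omega_2=\alpha z+\alpha'\bar z$$

for real constants $\alpha>0$ and $\alpha'$.

### B. Open-Loop Alignment

**Theorem 1.** *Suppose that $J$ has three distinct eigenvalues, and let $e$ be either unit eigenvector for the largest. For every compact $K\subset\mathbb R^3$ and all $\bar\tau,\delta>0$, there is a piecewise continuous torque on a finite interval $[0,T]$, with $|\tau|\le\bar\tau$, such that*

$$|e\times\Omega(T)|\le\delta,\qquad e^\top\Omega(T)\ge1/\delta$$

*for every solution with $\Omega(0)\in K$.*

*Proof.* Choose the principal frame with $e_3=e$. Since $K$ and $\delta$ are arbitrary, (3) shows that it suffices to reach $\{|z|\le\delta,\ x\ge1/\delta\}$ with $|u|,|v|\le2$.

*Stage 1: crossing the separatrices.* Write $z=z_1+iz_2$ and $u=u_1+iu_2$, and set $\xi=x+z_2$, $\eta=x-z_2$. Then

$$\dot\xi=z_1\xi+v+u_2,\qquad \dot\eta=-z_1\eta+v-u_2,\qquad \dot z_1=\tfrac14(\eta^2-\xi^2)+u_1. \tag{5}$$

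Apply the constant input $v=u_2=\frac12$, $u_1=-1$. The half-space $\{\xi>0\}$ is forward invariant. We claim that every solution enters it.

Suppose instead that $\xi\le0$ for all $t\geq 0$. Since $\frac d{dt}(\xi|\eta|)=|\eta|$, we have $\int_0^\infty|\eta|\,dt<\infty$. Moreover,

$$\tfrac12\tfrac d{dt}(\xi^2+\eta^2+4z_1^2)=\xi-4z_1,$$

so $|\eta(t)|\le C(1+t)$. An integrable function of at most linear growth satisfies $\int_0^t\eta^2=o(t)$. Hence $z_1(t)\le-t+o(t)$. For large $t$ this gives $z_1\xi\ge0$ and $\dot\xi\ge1$, a contradiction.

The sets of initial states with $\xi(t)>0$ are open and increase with $t$. By compactness, all of $K$ is in $\{\xi>0\}$ at a common finite time.

Next apply $v=-u_2=\frac12$, $u_1=1$. The substitution $(\xi,\eta,z_1)\mapsto(\eta,\xi,-z_1)$ turns this system into the preceding one, and $\xi$ now keeps its sign. After a further finite time, the image of $K$ lies in $\{\xi>0,\ \eta>0\}$. Let $M$ bound $|z|$ on this image.

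*Stage 2: spin-up.* Apply $u=0$, $v=1$. Then $|z|$ is constant, $\xi$ and $\eta$ stay positive, and

$$\tfrac d{dt}(\xi\eta)=\xi+\eta\ge2\sqrt{\xi\eta}.$$

After time $t$ we have $x\ge\sqrt{\xi\eta}\ge t$. Thus $x$ can be made uniformly as large as desired while $|z|\le M$.

*Stage 3: contraction.* Take $u=u_0=e^{i\pi/4}$, so that $u_0^2=i$, and let $0\le v\le1$. We work in the region $|z|\le M+1$, $x\ge1$. The implied constants in this stage depend only on $M$. In particular, $\dot x=O(1)$.

Put $\zeta=z-iu_0/x$. Then

$$\dot\zeta=ix\zeta+\frac{iu_0\dot x}{x^2},\qquad \dot x=v+\tfrac12\operatorname{Im}\zeta^2+\frac{\operatorname{Re}(u_0\zeta)}x-\frac1{2x^2}. \tag{6}$$

Use the identity $2\operatorname{Re}(iu_0\bar\zeta)\operatorname{Re}(u_0\zeta)=\operatorname{Im}\zeta^2-|\zeta|^2$, and write $h(\zeta)=\operatorname{Re}(iu_0\bar\zeta)\operatorname{Im}\zeta^2$. Equation (6) gives

$$\frac d{dt}|\zeta|^2=\frac{h(\zeta)}{x^2}+\frac{\operatorname{Im}\zeta^2-|\zeta|^2}{x^3}+O\Big(\frac v{x^2}+\frac1{x^4}\Big).$$

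The real homogeneous cubic $h$ has zero mean on circles centered at the origin. Hence there is a real cubic $\Pi$ with $\frac d{d\theta}\Pi(e^{i\theta}\zeta)=-h(e^{i\theta}\zeta)$. Define

$$W=|\zeta|^2+\frac{\Pi(\zeta)}{x^3}+\frac{\operatorname{Re}\zeta^2}{2x^4},\qquad \tilde x=x+\frac{\operatorname{Re}\zeta^2}{4x}-\frac{\operatorname{Im}(u_0\zeta)}{x^2}.$$

Then $W-|z|^2$ and $\tilde x-x$ are $O(1/x)$. On differentiating with (6), the added terms cancel the oscillating ones, and

$$\dot W=-\frac W{x^3}+O\Big(\frac v{x^2}+\frac1{x^4}\Big),\qquad \dot{\tilde x}=v+O(x^{-2}). \tag{7}$$

Choose $L_0\geq1$ and $C_0$, depending only on $M$, such that $x\ge L_0$ implies

$$\tilde x/2\le x\le2\tilde x,\qquad |\dot{\tilde x}-v|\le C_0/\tilde x^2.$$

Fix $A\ge1$ with $A^3\ge2C_0$. Start the clock of this stage at a large time $t_0$, and take

$$v=At^{-2/3}.$$

Require $At_0^{-2/3}\le1$ and $At_0^{1/3}/2>\max\{L_0,1/\delta\}$. Run Stage 2 long enough that $\tilde x(t_0)>At_0^{1/3}$ for all solutions under consideration. This does not change $M$.

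At a time when $\tilde x=At^{1/3}$, we would have $\dot{\tilde x}\ge\frac A2t^{-2/3}$, which exceeds the derivative of $At^{1/3}$. Consequently, as long as $|z|\le M+1$,

$$At^{1/3}\le\tilde x(t)\le\tilde x(t_0)+6At^{1/3}. \tag{8}$$

The upper bound follows from $\dot{\tilde x}\le2At^{-2/3}$. The error in the first equation of (7) is now $O(t^{-4/3})$. Integration gives

$$|z(t)|^2\le M^2\exp\Big(-\int_{t_0}^tx^{-3}\,ds\Big)+Ct_0^{-1/3}. \tag{9}$$

Choose $t_0$ so large that the last term is less than $\min\{1,\delta^2/2\}$. Then $|z|$ never reaches $M+1$, so (8) and (9) hold for all $t\ge t_0$. By (8), the integral in (9) diverges uniformly over the compact set of solutions. At a common finite time, therefore, $|z|\le\delta$ and $x\ge1/\delta$. ∎

**Remark 1.** Theorem 1 is consistent with volume preservation because the tube lengthens as it narrows. Distinct moments are essential. If $c=0$, two solutions of (4) with equal $x$ stay at a constant distance, so a disc cannot be compressed.

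### C. Resonant Attitude Scan

**Lemma 1.** *Suppose that $J$ is not a multiple of the identity, and let $\varepsilon>0$. There are a trigonometric polynomial $w(s)=\sum_{|k|\le N}w_ke^{iks}$ and constants $\mu,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and a solution of (1) satisfies*

$$|x-\kappa|\le\mu\delta,\qquad |z-\delta e^{-it}w(\delta t)|\le\mu\delta \tag{10}$$

*on an interval $I$ of length $4\pi/\delta$, then $I$ is an $\varepsilon$-scan and $|\Omega|\le2$ on $I$.*

*Proof.* Rotations about $e_1$ and $e_2$ generate $\mathbb{SO}(3)$. Hence some piecewise constant $b:[0,2\pi]\to\mathbb C$ makes the solution of $Y'=-[b]_\times Y$, $Y(0)=\mathbf I_3$, pass within $\varepsilon/4$ of every rotation. Changing $b$ changes $Y$ by at most the $L^1$ norm of the difference. We may therefore take $b=\alpha w$ for a trigonometric polynomial $w$, with $\varepsilon/2$ in place of $\varepsilon/4$.

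Put $S=\exp(t[e_3]_\times)R$ and $s=\delta t$. By (1) and (10),

$$\frac{dS}{ds}=-\Big[\alpha w(s)+\alpha'e^{2is/\delta}\,\overline{w(s)}+O(\mu)\Big]_\times S.$$

The constants depend only on $J$ and $w$ when $\mu,\delta\le1$. The interval $\delta I$ contains an interval $[s_0,s_0+2\pi]$ with $s_0\in2\pi\mathbb Z$.

In the derivative of $Y(s-s_0)^\top S(s)$, the terms containing $\alpha w$ cancel. The oscillating term integrates to $O(\delta)$ by parts, because $Y$, $S$ and $w$ have bounded derivatives. Thus

$$S(s)=Y(s-s_0)S(s_0)+O(\mu+\delta).$$

Finally, $R=S$ whenever $t\in2\pi\mathbb Z$, and these times are $2\pi\delta$ apart in $s$. For small $\mu$ and $\delta_0$, the interval $I$ is an $\varepsilon$-scan. Also $\Omega=e_3+O(\delta)$ on $I$. ∎

### D. The Universal Torque

The next lemma is useful because its bounds do not depend on the set of initial states.

**Lemma 2.** *For every $J$ and $\varepsilon>0$, there are $\tau_0,D_0>0$ with the following property. For every compact $K\subset\mathbb R^3$, some piecewise continuous torque on a finite interval, with $|\tau|\le\tau_0$, gives each solution with $\Omega(0)\in K$ an $\varepsilon$-scan of length $D_0$ on which $|\Omega|\le2$.*

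*Proof.* *Spherical case.* Let $J=J_1\mathbf I_3$. Choose a smooth angular velocity $\omega$ on an interval $[0,D_0]$ that vanishes at both ends, satisfies $|\omega|\le1$, and generates an $\varepsilon/2$-scan. If $|\Omega^\circ|\le\rho=\min\{1,\varepsilon/(2D_0)\}$, then $\Omega^\circ+\omega$ generates an $\varepsilon$-scan.

For each point $a$ of a finite $\rho$-net of $K$, use a unit torque to bring $J_1^{-1}\int_0^t\tau$ to $-a$, and then apply $\tau=J_1\dot\omega$. Since $\Omega(t)=\Omega(0)+J_1^{-1}\int_0^t\tau$, this proves the claim.

In the other two cases, take $w,\mu,\delta_0$ from Lemma 1. We arrange (10) with a $\delta$ independent of $K$. Set $\nu_k=1-k\delta$, with $\delta\le\delta_0$ so small that $\nu_k\in[\frac12,\frac32]$ and $\kappa+\nu_k\ge(1+\kappa)/2$. Define

$$Z(t,x)=\sum_kw_k\frac{\kappa+\nu_k}{x+\nu_k}e^{-i\nu_kt},\qquad U(t)=-i\sum_kw_k(\kappa+\nu_k)e^{-i\nu_kt}.$$

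These functions satisfy

$$\partial_tZ=ixZ+U,\qquad Z(t,\kappa)=e^{-it}w(\delta t). \tag{11}$$

In each case we apply a preparatory input, reset the clock, and write $\varphi(t)=\int_0^tx\,ds$.

*Triaxial case.* By Theorem 1, a torque bounded by one brings $K$ into $\{|z|\le\delta^2,\ x\ge1/\delta\}$. Then apply

$$u=\delta U(t),\qquad v=-\beta\delta^2,\qquad \beta=\mu/20.$$

Write $z=\delta(Z(t,x)+\zeta)$. By (4) and (11),

$$\dot\zeta=ix\zeta-\dot x\,\partial_xZ,\qquad \dot x=\delta^2\big(-\beta+\tfrac12\operatorname{Im}(Z+\zeta)^2\big). \tag{12}$$

All constants in this case are independent of $\delta$ and $K$. For $x\ge0$, we have $|Z|\le C/(1+x)$ and $|\partial_xZ|\le C/(1+x)^2$. In particular, $|\zeta(0)|\le C\delta$.

Fix $\rho\in(0,\mu/2]$ such that $|Z|\rho+\rho^2/2\le\beta/4$ for all $x\geq0$. Consider the solution for as long as $x\ge0$ and $|\zeta|\le\rho$.

The frequencies $\nu_k+\nu_l$ occurring in $Z^2$ are at least one. Termwise integration therefore gives a function $B(t,x)$ with $\partial_tB=\frac12\operatorname{Im}Z^2$, such that $B$ and $\partial_xB$ are bounded. Put $\tilde x=x-\delta^2B(t,x)$. For small $\delta$, (12) yields

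$$|\dot x|+|\tilde x-x|\le C\delta^2,\qquad -\tfrac32\beta\delta^2\le\dot{\tilde x}\le-\tfrac12\beta\delta^2. \tag{13}$$

Changing the integration variable to $\tilde x$ gives

$$\int_0^t\frac{\delta^2\,ds}{(1+x)^2}\le C, \tag{14}$$

however large $x(0)$ may be.

Now expand $\frac d{dt}(e^{-i\varphi}\zeta)$ using (12). The terms containing $\zeta$ are bounded by $C\delta^2(1+x)^{-2}|\zeta|$. The remainder is a sum of a fixed number of terms

$$\delta^2G(x)e^{-i(\varphi+\lambda t)},\qquad |G|+|G'|\le C(1+x)^{-2},$$

where each $\lambda$ is a real constant.

Each such term has integral $O(\delta^{2/3})$ over $[0,t]$. Indeed, by (13), the times with $|\tilde x+\lambda|\le\delta^{2/3}$ form an interval of length at most $C\delta^{-4/3}$, which contributes $O(\delta^{2/3})$. On the at most two remaining intervals, the phase derivative satisfies $|x+\lambda|\ge\frac12\delta^{2/3}$. Integration by parts, with (13) and (14), bounds their contribution by

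$$C\delta^{4/3}+C\delta^{2/3}\int_0^t\frac{|\dot x|\,ds}{(1+x)^2}\le C\delta^{2/3}.$$

Gronwall's inequality and (14) now give $|\zeta|\le C\delta^{2/3}$. For small $\delta$ this is less than $\rho$. Hence all the estimates remain valid until $x$ reaches zero.

Since $\kappa>0$, there is a time $t_1\le2\tilde x(0)/(\beta\delta^2)$ with $\tilde x(t_1)=\kappa$. On $[t_1,t_1+4\pi/\delta]$,

$$|x-\kappa|\le6\pi\beta\delta+C\delta^2\le\mu\delta,$$

$$|z-\delta Z(t,\kappa)|\le\delta|\zeta|+C\delta|x-\kappa|\le\mu\delta.$$

These are the inequalities (10). Fix a $\delta$ small enough for all the preceding steps. It is independent of $K$, and $t_1$ is bounded over $K$.

*Axisymmetric case.* Fix $\delta$ as required before (11). Use $u=0$, $v=1$ to obtain $x\ge\kappa+1$ on the image of $K$. Then apply

$$u=\delta U(t)-ib\,e^{i\kappa t},\qquad v=-\gamma,$$

with $b,\gamma\in(0,1]$ chosen below. The second term of $u$ will cancel the unknown nutation. Define

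$$\zeta=z-\delta Z(t,x)-\frac{b\,e^{i\kappa t}}{x-\kappa}.$$

Then

$$\dot\zeta=ix\zeta+\gamma\Big(\delta\,\partial_xZ-\frac{b\,e^{i\kappa t}}{(x-\kappa)^2}\Big). \tag{15}$$

Put $\theta=\mu\delta/4$, and let $C_1$ bound $\delta|\partial_xZ|$ on $x\ge\kappa$. Choose $b\le\theta$, independently of $K$, so small that

$$b/\theta\le\mu\delta/2,\qquad 4\pi b/\delta+C_1b/\theta\le\mu\delta/4. \tag{16}$$

Let $M\ge\theta$ bound $|\zeta(0)|$ over $K$. The following implied constants may depend on $K$, $b$ and $\delta$, but not on $\gamma$.

While $x-\kappa\ge b/(2M)$, the phase derivatives $x+\nu_k$ and $x-\kappa$ are bounded away from zero. Also $x$ decreases through a bounded range. Integrating (15) by parts therefore gives

$$e^{-i\varphi}\zeta=\zeta(0)+O(\gamma).$$

For a given solution set $r=\max\{|\zeta(0)|,\theta\}$, and let $t_1$ be the time when $x-\kappa=b/r$. On the interval $[t_1,t_1+2\pi M/b+4\pi/\delta]$ we have $x-\kappa=b/r+O(\gamma)$. Consequently, for some real $\psi$ and small $\gamma$,

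$$e^{-i\kappa t}\big(z-\delta Z(t,x)\big)=r+|\zeta(0)|\,e^{i(\psi+b(t-t_1)/r)}+O(\gamma).$$

At some $t_2\in[t_1,t_1+2\pi r/b]$, the exponential on the right equals $-1$. On $[t_2,t_2+4\pi/\delta]$, the right side then has modulus at most $\theta+4\pi b/\delta+O(\gamma)$. By (16), on this interval,

$$|x-\kappa|\le\tfrac12\mu\delta+O(\gamma),\qquad |z-\delta Z(t,\kappa)|\le\tfrac12\mu\delta+O(\gamma).$$

One sufficiently small $\gamma$ gives (10) for every initial state in $K$, within a common finite time.

In both nonspherical cases, the torque bound and the length $D_0=4\pi/\delta$ are independent of $K$. ∎

**Theorem 2.** *For every inertia matrix $J$ and every $\bar\tau>0$, there is a piecewise continuous function $\tau_*:[0,\infty)\to\mathbb R^3$, with $|\tau_*|\le\bar\tau$, that has the following property. For each $\varepsilon>0$ there is $D\ge1/\varepsilon$ such that every solution of (1) with $\tau=\tau_*$ has arbitrarily late $\varepsilon$-scans of length $D$ on which $|\Omega|\le\varepsilon$.*

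*In particular, every motion accumulates at every point of $\mathbb{SO}(3)\times\{0\}$.*

*Proof.* Given $\varepsilon$, take $\tau_0,D_0$ from Lemma 2. Choose $\lambda>0$ with

$$2\lambda\le\varepsilon,\qquad \lambda^2\tau_0\le\bar\tau,\qquad D:=D_0/\lambda\ge1/\varepsilon.$$

For any compact $K$, apply Lemma 2 to $K/\lambda$ and rescale by (3). This gives a finite input block, bounded by $\bar\tau$, during which every solution starting with $\Omega\in K$ has an $\varepsilon$-scan of length $D$ with $|\Omega|\le\varepsilon$.

List the pairs $(l,j)$ of positive integers so that each occurs infinitely often. Suppose the input has been defined up to time $T$ and the next pair is $(l,j)$. Append the block for $\varepsilon=1/j$ and the compact set

$$K=\{\Omega(T):\ |\Omega(0)|\le l\}.$$

Every block has length at least one, so this defines $\tau_*$ on $[0,\infty)$. Every solution has $|\Omega(0)|\le l$ for some $l$, and hence has infinitely many of the required scans for each $j$. ∎

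## V. Observer-based Controller Scheme

Fix any $\Delta>0$, let $t_k=k\Delta$, and call $[t_{k-1},t_k]$ a *window*.

### A. Finite-Memory Observer

Suppose that the camera has returned data throughout a window, which we write as $[0,\Delta]$. Let $\bar p$ and $\bar y$ be the means of the landmarks and of their measurements. As in [1], reconstruct the pose by

$$R_y\in\arg\min_{Q\in\mathbb{SO}(3)}\sum_j|y_j-\bar y-Q(p_j-\bar p)|^2,\qquad P_y=\bar p-R_y^\top\bar y.$$

The inertial angular momentum $H=R^\top J\Omega$ satisfies $\dot H=R^\top\tau$. Without perturbations, therefore,

$$\begin{aligned}R(t)&=R_\Delta+\int_t^\Delta\Big[J^{-1}R(s)\Big(H_\Delta-\int_s^\Delta R^\top\tau\Big)\Big]_\times R(s)\,ds,\\ P(t)&=P_\Delta-(\Delta-t)V_\Delta+\int_t^\Delta(s-t)\big(ge_3-fR^\top e_3\big)\,ds,\end{aligned} \tag{17}$$

where the subscript $\Delta$ denotes terminal values.

Replace the functions $R,P$ in (17) by $R_y,P_y$. The resulting equations are linear in $(R_\Delta,H_\Delta,P_\Delta,V_\Delta)\in\mathbb R^{3\times3}\times\mathbb R^9$. Take their least-squares solution in $L^2(0,\Delta)$ of minimum norm. Let $\hat R$ be a rotation nearest to its first component, and set

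$$\hat X=(\hat R,\ J^{-1}\hat RH_\Delta,\ P_\Delta,\ V_\Delta).$$

No measurement is differentiated.

**Lemma 3.** *For states in a given compact set at the start of the window, and all admissible inputs, $|\hat X-X(\Delta)|\le C\bar n$ whenever the perturbation level $\bar n$ is sufficiently small.*

*Proof.* The true attitude is a competitor in the definition of $R_y$, so $|(R_y-R)(p_j-\bar p)|\le C\bar n$ for all $j$. These vectors span at least a plane. Hence $R_y-R$, and then $P_y-P$, are $O(\bar n)$.

For a continuous attitude path, the linear operator in (17) is injective. Indeed, in the homogeneous equations, $t=\Delta$ gives $R_\Delta=P_\Delta=0$, and differentiation gives $H_\Delta=V_\Delta=0$. The possible true paths are uniformly Lipschitz, so they lie in a compact subset of $C([0,\Delta],\mathbb{SO}(3))$. The smallest singular value of the operator therefore has a uniform positive lower bound.

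Using measured data changes the operator by $O(\bar n)$, and the true terminal values leave a residual $O(\bar n)$. The least-squares error is thus $O(\bar n)$. Projection onto $\mathbb{SO}(3)$ preserves this bound. ∎

### B. Control Law

**Lemma 4.** *Let Assumption 2 hold, and consider the unperturbed model.*

*(a) For every compact set of states there is $T$ such that any state in the set can be steered to any other by an admissible input, in any prescribed time not less than $T$.*

*(b) There are $r,C_2>0$, with $C_2r\le\sigma/2$, such that the following holds for every $k$. Any $X'$ with $|X'-X_d(t_k)|\le r$ can be steered admissibly to $X_d(t_{k+1})$ during $[t_k,t_{k+1}]$, with*

$$|X(t)-X_d(t)|\le C_2|X'-X_d(t_k)|.$$

The proof is in the Appendix.

On the first window, the controller applies the reference input. It then chooses one of three modes at every $t_k$ that is not inside a Transfer.

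- **Search.** If data were missing during the preceding window, apply $f=f_-$ and $\tau=\tau_*(t)$ for one window.
- **Track.** If data were available throughout and $|\hat X-X_d(t_k)|\le r$, apply the input of Lemma 4(b) computed for $X'=\hat X$.
- **Transfer.** Otherwise, apply an input from Lemma 4(a) that steers the model from $\hat X$ to $X_d(t_{k+l})$. Then apply the reference input for one more window. The integer $l$ is chosen to be bounded on bounded sets of $\hat X$, which is possible because $X_d$ is bounded.

**Theorem 3.** *Under Assumptions 1 and 2, this controller produces admissible inputs and has the following properties.*

*(a) Without perturbations, every solution coincides with $X_d$ after a finite time. This time is bounded on compact sets of initial states.*

*(b) Without perturbations, if $|X(0)-X_d(0)|$ is sufficiently small, then*

$$|X(t)-X_d(t)|\le C|X(0)-X_d(0)|$$

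*for all $t\geq0$, and $X=X_d$ for $t\ge2\Delta$.*

*(c) There is $C>0$ such that, for every compact set $K$ of initial states, there are $T_K,\bar n_K>0$ for which $X(0)\in K$ and $\bar n\le\bar n_K$ imply*

$$|X(t)-X_d(t)|\le C\bar n\qquad(t\ge T_K).$$

*Proof.* Admissibility holds by construction.

*Acquisition.* Consider an unperturbed solution that follows the reference input on the first window and the Search input forever afterwards. For $t\ge\Delta$,

$$e_3^\top\dot V\ge g-f_->0,\qquad |\dot V|\le2g.$$

Thus $|V|=O(t)$, while $|P-p_j|$ grows at least quadratically. The directions $\ell_j=(p_j-P)/|p_j-P|$ consequently satisfy

$$\dot\ell_j=O(1/t),\qquad \ell_j-\ell_1=O(1/t^2). \tag{18}$$

Choose $\varepsilon<\min\{\bar\omega,1/(4\Delta)\}$ so small that every unit vector within $2(1+2\Delta)\varepsilon$ of $o$ lies in $\mathcal C$. The rotational motion for $t\geq\Delta$ extends backwards to a solution driven by $\tau_*$, so Theorem 2 applies. It gives arbitrarily late $\varepsilon$-scans $I$ of a fixed length $D\ge4\Delta$, with $|\Omega|\le\varepsilon$.

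By (18), on a sufficiently late $I$ all the $\ell_j$ stay within $\varepsilon$ of one unit vector $\ell$. Choose a rotation $R_*$ with $R_*\ell=o$, and a time in $I$ at which $\|R-R_*\|\le\varepsilon$. This time belongs to a subinterval of $I$ of length $2\Delta$. On that subinterval,

$$|R\ell_j-o|\le(1+2\Delta)\varepsilon+\varepsilon,$$

so $X\in\mathcal V$. The subinterval contains a full window.

Lying in the open set $\mathcal V$ throughout a given window persists under small changes of the initial state and small disturbances. Cover $K$ by finitely many of the resulting neighborhoods. For small $\bar n$, every actual solution from $K$ then chooses Track or Transfer by a common finite time. Up to that time, its state lies in a fixed compact set.

*Capture.* Call a decision time $t_k$ *good* if $|X-X_d|\le\sigma$ on the preceding window and $|X(t_k)-X_d(t_k)|\le r/2$.

At the first choice of Track or Transfer, Lemma 3 bounds the estimation error by a constant times $\bar n$. The planned trajectory has bounded duration and bounded states. It stays within $\sigma/2$ of the reference on its last window and ends on the reference. By Gronwall's inequality, the actual trajectory differs from it by at most $C_K\bar n$. For small $\bar n$, the next decision time is therefore good.

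*Tracking.* At a good time $t_k$, the preceding window was visible. Lemma 3, applied to a compact neighborhood of the reference, gives $|\hat X-X(t_k)|\le C\bar n$ with $C$ independent of $K$. For small $\bar n$, the controller chooses Track. Lemma 4(b) and Gronwall's inequality give

$$\begin{aligned}|X(t)-X_d(t)|&\le C_2|X(t_k)-X_d(t_k)|+C\bar n\qquad(t_k\le t\le t_{k+1}),\\ |X(t_{k+1})-X_d(t_{k+1})|&\le C\bar n.\end{aligned} \tag{19}$$

Thus $t_{k+1}$ is good as well. Induction proves (c), and $\bar n=0$ gives (a).

For (b), Gronwall's inequality on the first window shows that $t_1$ is good and that the error on this window is at most $C|X(0)-X_d(0)|$. Now apply (19) with $\bar n=0$. ∎

The same construction applies to a spacecraft, for which translation plays no role.

**Corollary 1.** *Consider (1) with any known $J$ and any $\bar\tau>0$. Let $R_d$ be a constant attitude and $\mathcal O$ any open neighborhood of $(R_d,0)$. Suppose the only sensor returns either $R$ or nothing, and returns $R$ whenever $(R,\Omega)\in\mathcal O$. Then a controller with $|\tau|\le\bar\tau$ achieves conclusions (a)–(c) of Theorem 3 for the target $(R_d,0)$.*

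*Proof.* For small $\varepsilon$, the scans in Theorem 2 contain a full window in $\mathcal O$. Use the first equation of (17) as the observer. For Transfer, use the two rotational maneuvers in the Appendix. For Track, use $R=\exp([\psi]_\times)R_d$, where $\psi$ is the cubic vector polynomial that matches the initial state and ends with $\psi=\dot\psi=0$. The capture and tracking arguments are unchanged. ∎

## VI. Implementation Steps

The search torque depends only on $J$ and $\bar\tau$. For a nonspherical body, each of its blocks is assembled in the following order.

**Step 1.** Take the next pair $(l,j)$, and enclose the current image of $\{|\Omega(0)|\le l\}$ in a ball. The bound $|J\Omega(t)|\le|J\Omega(0)|+\bar\tau t$ suffices.

**Step 2.** For $\varepsilon=1/j$, choose $w$, $\mu$ and $\delta$ as in Lemmas 1 and 2, and choose the scale $\lambda$ as in Theorem 2. Divide the ball by $\lambda$.

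**Step 3.** Apply the three alignment stages in the triaxial case, or an axial spin-up in the axisymmetric case.

**Step 4.** Append the resonant input and slow axial ramp of Lemma 2. Rescale the whole block by (3).

During operation, the controller plays this signal whenever it is in Search, and evaluates (17) at each decision time preceded by a fully visible window.

## VII. Necessity of Unlimited Range

The field of view, the blur limit and the torque limit can all be arbitrarily small. The range of the camera is different.

**Theorem 4.** *Suppose that $0\le f\le f_+$ and that the camera returns nothing when $|P-p_1|>L$, where $L<\infty$. Allow any causal controller with locally bounded torque, even one with access to an ideal gyroscope and accelerometer. Fix a unit vector $d\ne-e_3$.*

*There are $C,s_0>0$, independent of the controller, with the following property. If $s\ge s_0$,*

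$$|P(0)-p_1-sd|\le1,\qquad |V(0)|\le1,$$

*and $\Omega(0)$ is arbitrary, then the initial attitudes from which the vehicle ever comes within range have Haar probability at most $C/s$.*

*Consequently, no such controller tracks a reference with $\sup_t|P_d(t)-p_1|<L$ from almost every initial state.*

*Proof.* Fix $P(0),V(0),\Omega(0)$, and write $R_0=R(0)$. The gyroscope reads $\Omega$ and the accelerometer reads $-fe_3$. Until the camera returns data, these readings and the inputs are therefore the same for all $R_0$. Along this blind motion, $R(t)=Y(t)R_0$ with $Y$ independent of $R_0$, and

$$P(t)-p_1=q(t)+R_0^\top a(t),$$

where

$$q=P(0)-p_1+tV(0)+\tfrac12gt^2e_3,\qquad \ddot a=-fY^\top e_3,\qquad a(0)=\dot a(0)=0.$$

Since $d\ne-e_3$, for large $s$ we have $|q(t)|\ge(s+t^2)/C$. Moreover, $|\dot q|+|\dot a|\le C(1+t)$.

Divide $[k,k+1]$ into at most $C(k+1)$ subintervals, on each of which the total displacement of $q$ and $a$ is at most one. If the vehicle first comes within range during a subinterval with left endpoint $t'$, then

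$$|R_0q(t')+a(t')|\le L+1.$$

Under Haar measure, $R_0q(t')$ is uniform on the sphere of radius $|q(t')|$. A ball of radius $L+1$ covers a fraction at most $(L+1)^2/|q(t')|^2$ of this sphere. Summing over all subintervals bounds the probability by

$$C\sum_{k\ge0}\frac{k+1}{(s+k^2)^2}\le\frac{C}{s}.$$

For large $s$ this is less than one. The last assertion follows from Fubini's theorem. ∎

## VIII. Conclusion

A rigid body of known inertia can be made to scan all attitudes slowly, from every initial spin, by one arbitrarily small open-loop torque. As a result, the standing assumption of uninterrupted pose measurements can be removed from global gyroscope-free attitude regulation. For VTOL-UAV tracking it can be removed when the camera has unlimited range, and finite range rules out even almost global recovery.

These results establish what is possible in the model (1)–(2). They give no practical bound on the search time or on the tolerated perturbation level. The VTOL-UAV falls during the search, and the model contains neither ground nor drag. Finding the shortest possible search time, and treating unknown inertia, remain open.

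## Appendix: Proof of Lemma 4

For a unit vector $\ell$ near $e_3$, let $Q(\ell)$ be the smallest rotation taking $\ell$ to $e_3$. It depends smoothly on $\ell$, and $Q(e_3)=\mathbf I_3$.

*(a)* We first steer to the hover $(\mathbf I_3,0,0,0)$. With $f=g$, the torque $\tau=-\bar\tau J\Omega/|J\Omega|$ reduces $|J\Omega|$ at rate $\bar\tau$ until it vanishes. A sufficiently slow rest-to-rest rotation about a fixed axis then gives $R=\mathbf I_3$.

Let $P_1,V_1$ be the resulting position and velocity, and reset the clock. Take a smooth function $\chi$ equal to one near $0$ and to zero near $1$. On $[0,T']$ set

$$P(t)=\chi(t/T')(P_1+tV_1),\qquad F=ge_3-\ddot P,\qquad f=|F|,\qquad R=Q(F/|F|).$$

Define $\Omega$ and $\tau$ by (1). This solves (1)–(2) with the required endpoints. The second, third and fourth derivatives of $P$ are $O(1/T')$. Hence $(f,\tau)\to(g,0)$ uniformly as $T'\to\infty$, and the input is admissible for large $T'$. All three durations can be bounded uniformly on compact sets.

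The model is invariant under reversing time together with the signs of $\Omega$ and $V$. Thus the hover can also be steered to any state, in a time bounded on compact sets. Waiting at the hover gives every larger total duration.

*(b)* For small functions $a(t)\in\mathbb R^3$ and $\psi(t)\in\mathbb R$, put

$$P=P_d+a,\qquad F=f_de_3-R_d\ddot a,\qquad f=|F|,$$

$$R=\exp(\psi[e_3]_\times)\,Q(F/|F|)\,R_d.$$

Then $fR^\top e_3=f_dR_d^\top e_3-\ddot a$, so (2) holds with $V=\dot P$. Define $\Omega$ and $\tau$ by (1).

The reference data are bounded by Assumption 2, and $f_d\ge\sigma$. Therefore the deviations of the state and inputs from the reference are at most $C(\|a\|_{C^4}+\|\psi\|_{C^2})$ when these norms are small, uniformly in $k$.

It remains to match $X'=(R',\Omega',P',V')$ at $t_k$. Set $a=P'-P_d$ and $\dot a=V'-V_d$ there. The rotation $E=R'R_d^\top$ is near the identity, so it factors smoothly as

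$$E=\exp(\psi[e_3]_\times)Q(\ell),\qquad \ell=E^\top e_3.$$

The velocities $\Omega'$ and $\Omega_d$ determine $\dot E$, and hence $\dot\psi$ and $\dot\ell$. Choose $\ddot a(t_k)$ and $a^{(3)}(t_k)$ so that

$$F=f_d\ell,\qquad \dot F=\dot f_d\ell+f_d\dot\ell$$

at $t_k$. All these initial values of $a$, $\psi$ and their derivatives are $O(|X'-X_d(t_k)|)$.

Let $a$ and $\psi$ be the Hermite polynomials of degrees at most seven and three that have these initial values, and whose corresponding values at $t_{k+1}$ vanish. The resulting trajectory joins $X'$ to $X_d(t_{k+1})$ and satisfies the stated bound. For small $r$, the margins in Assumption 2 make its inputs admissible and give $C_2r\le\sigma/2$. ∎
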